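# PARALLEL APPROXIMATION ALGORITHMS FOR COVERING WITH RANKED REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covering problems in which each of $n$ elements ranks the sets containing it, in at most $w$ given lists. An element may have any requirement that survives adding a set, or exchanging a set for a better one on the same list. Using only the lists and yes/no queries to the requirements, we approximate the unit cost problem within $(1+\epsilon)w\ln n+O(w/\epsilon)$. The algorithm is deterministic and takes polylogarithmic parallel time for fixed $w$ and $\epsilon$. For each fixed $w$, the leading term $w\ln n$ is optimal unless NP has quasi-polynomial time algorithms. With $m$ sets of arbitrary cost the guarantee is $O(w\log nm)$. Under the same assumption, no guarantee polylogarithmic in $n$ alone is then possible, even for $w=1$.

**Key words.** set cover, parallel, approximation, regular Boolean functions, voting lemmas

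## 1. Introduction.

Let $\mathcal U$ be a universe of $n$ elements and $\mathcal S$ a collection of $m$ sets with positive rational costs $c_S$. Each element $e$ partitions the sets containing it into at most $w$ *lists*, each ordered from best to worst. A subcollection $\mathcal C$ *dominates* $\mathcal F$ on $e$ if
$$|\mathcal C\cap I|\ge|\mathcal F\cap I|\qquad\text{for every prefix $I$ of every list of $e$.}$$
The *requirement* of $e$ specifies which subcollections *satisfy* $e$. It is subject to one rule: whatever dominates a satisfying subcollection is satisfying.

The *ranked cover* problem of *width* $w$ asks for the cheapest subcollection that satisfies every element. The lists are part of the input, while the requirements are available only through queries of the form "does $\mathcal C$ satisfy $e$?" We assume that $\mathcal S$ is a solution and that $\emptyset$ is not. We write $k\le n$ for the largest number of elements in a set, $\Gamma$ for the ratio of the largest cost to the smallest, and $N$ for the input length.

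Multiset multicover has width one, since an element can rank the sets by the number of its copies that they contain. Rajagopalan and Vazirani [RV98] gave RNC algorithms for set cover and its multicover generalizations by letting elements vote for sets. They ended by asking whether logarithmic guarantees extend beyond covering integer programs. Kolliopoulos and Young [KY05] obtained such a guarantee, sequentially, for programs with upper bounds on the variables. After [CHS16, CQ19] it stands at $\ln k+\ln\ln k+O(1)$.

These algorithms depend on the contributions of the sets being numbers that add up. Wolsey's extension of the greedy algorithm [Wo82] likewise needs a numerical, submodular measure of progress. We ask what happens when the numbers are taken away and only their order is kept.

The closest general result is that of Koufogiannakis and Young [KY13]. They allow arbitrary monotone requirements, and their guarantee is the largest number of sets on which one requirement depends, which can be $m$. Peled and Simeone [PS85] solve set cover exactly when the solutions are closed under exchanges along one common order. Eisenbrand et al. [EKRS11] order the elements rather than the sets. We know of no earlier polylogarithmic guarantee for ranked cover, even sequentially and at width one.

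We give a deterministic algorithm with guarantee
$$(1+\epsilon)\,w\ln\big(k\cdot\min\{\Gamma,m\}\big)+O(w/\epsilon)$$
and parallel time $w(\epsilon^{-1}\log N)^{O(1)}$, counting a query as one step (Theorem 4.1). In particular, every unit cost problem of width one can be approximated with the same leading term as set cover itself.

Our lower bounds assume that $\mathrm{NP}\not\subseteq\mathrm{QP}$, where QP is deterministic quasi-polynomial time. For unit costs and each fixed $w$, the factor $(1-\epsilon)w\ln n$ cannot be achieved in polynomial time (Theorem 5.1). The approximation threshold is therefore $w\ln n$. The lower bound for $w=1$ already follows from [Fe98, DS14]. For arbitrary costs, no guarantee polylogarithmic in $n$ alone is possible, even at width one (Theorem 6.1).

## 2. A closer look at ranked requirements.

Suppose that $\mathcal C$ dominates $\mathcal F$. On each list, the $i$th member of $\mathcal C\setminus\mathcal F$ then precedes the $i$th member of $\mathcal F\setminus\mathcal C$. Our rule therefore says exactly that adding a set, or exchanging a set for an earlier unused one on its list, never does harm.

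Requirements of width one are known as regular Boolean functions, or complete simple games [TZ99]. They include lower bounds on any monotone symmetric function of the multiplicities received, such as the sum of the five largest, or the $h$-index. They also include alternatives such as "one hospital within five miles, or three within twenty." Every monotone requirement has some width, since lists of length one are allowed. Thus $w$ measures how far an element is from being able to compare all of its sets.

We do not start from a linear program, but a failed query yields a valid inequality. Suppose that $\mathcal P$ does not satisfy $e$. Give each set on a list of $e$ the vote $1/(1+q)$, where $q$ is the number of members of $\mathcal P$ at or before it on that list. A satisfying $\mathcal F$ is not dominated by $\mathcal P$, so some prefix contains $q$ members of $\mathcal P$ and at least $q+1$ of $\mathcal F$. Hence $\mathcal F$ receives at least one vote in total.

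The members of $\mathcal P$, on the other hand, receive only a harmonic sum on each list. This is where the factor $w\ln n$ will come from. The weights are those of Thiele's proportional approval voting (see [ABC+17]). The related goal of finding a collection that few voters would trade for a cheaper one appears in stable committee selection [JMW20].

## 3. The key ideas behind the algorithm.

We keep a fractional value $x_S$ for each set. An element turns $\mathbf x$ into a *slate*, a pessimistic forecast of what randomized rounding would give it. If the slate is unsatisfactory, the element votes and the values rise. Two difficulties have to be met.

EXAMPLE 3.0.1. Let a list consist of blocks of sizes $4,4^2,\dots,4^L$. Require that, for some $t$, at least $4^t$ sets be chosen from the first $t$ blocks. Each block alone is a solution, so the vector with all entries $1/L$ is an average of solutions. Yet any collection containing at most half of each block fails. Averaging the iterates, as Lagrangian methods do, can thus lose a further logarithmic factor. □

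We therefore never average. In each iteration we raise $\mathbf x$ until every element has seen a satisfactory slate, and then we shrink $\mathbf x$ slightly. Every iteration ends with a usable vector, and an amortized argument shows that one of these vectors is cheap.

EXAMPLE 3.0.2. Let an element require all $m$ sets. Voting only for the first set with $x_S<1$ gives a valid inequality. However, the sets are then raised one after another, and at least $m$ phases are needed. □

Harmonic votes reach the later sets as well. Lemma 4.2.2 shows that this prevents such behavior for every requirement.

Several ingredients are borrowed. Simultaneous multiplicative increases come from [LN93], the logarithmic potential from online covering [AAA+06], and the shrinking step from the fixed share rule [HW98]. Setting large variables aside, and deriving an inequality from a failed rounding, go back to [CFLP00]. Repair after rounding is used as in [CQ19].

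## 4. The parallel ranked cover algorithm.

Let $1/\epsilon\ge10$ be an integer, and fix an optimal solution $\mathcal F$, of cost OPT.

In the preprocessing step we try, in parallel, all values $B=2^ic_S$ with $S\in\mathcal S$ and $0\le i\le\lceil\log_2m\rceil$. One of them lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$, and we analyze that run. We delete the sets that cost more than $B$ and raise all costs below $\epsilon B/m$ to that value. From now on $c$ denotes the new costs. Then
$$B/2\le c(\mathcal F)\le \mathrm{OPT}+\epsilon B,\qquad c_{\max}\le B,\qquad c_{\max}/c_{\min}\le\min\{\Gamma,m/\epsilon\}.$$
Define
$$D\doteq\left\lceil\frac{2k\,c_{\max}}{\epsilon^3c_{\min}}\right\rceil,\qquad \beta\doteq(1+\epsilon)^2(\ln D+4)+6\sqrt{\ln D+2}.$$

### 4.1. Slates and voting lemmas.

Call a set *heavy* if $x_S\ge1$ and *light* otherwise. Fix a list of an element $e$. Let $M_t$ be the total value of its first $t$ light sets, and $M$ the total value of all its light sets. Put $M^*=\max\{M,1\}$.

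The *head start* of the list is $h\doteq\lfloor M/D\rfloor$. If $h\ge1$, let $A=0$. If $h=0$, let $A$ be any integer between $\ln(D/M^*)$ and $\ln(D/M^*)+2$. In both cases $0\le A\le\ln D+2$. Define
$$\mu_i\doteq\big(\sqrt A+(1+\epsilon)\sqrt i\,\big)^2\quad(i\ge1),\qquad g(y)\doteq|\{i\ge1:\mu_i\le y\}|,\qquad q_t\doteq h+g(M_t).$$

With $\mu_0=0$, consecutive numbers $\mu_i$ differ by more than 1. Hence $g(y)\le y$, and $q_t$ grows in steps of 0 or 1. There is consequently a unique subcollection $\mathcal P$ of the list that contains all its heavy sets and, for every $t$, exactly $\min\{t,q_t\}$ of its first $t$ light sets. The *slate* of $e$ is the union of these subcollections over its lists.

The *vote* $v(e,S)$ is $1/(1+q_t)$ if $S$ is the $t$th light set of its list. It is zero if $S$ is heavy or does not contain $e$.

LEMMA 4.1.1. *For every element $e$, $\sum_Sv(e,S)x_S\le w\beta$.*

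*Proof.* Since $g$ is nondecreasing, one list contributes at most
$$\int_0^M\frac{dy}{1+h+g(y)}\le\sum_{i=1}^{\lfloor M\rfloor+1}\frac{\mu_i-\mu_{i-1}}{h+i}.$$
If $h=0$, we use $\sqrt i-\sqrt{i-1}\le i^{-1/2}$ to bound this by
$$A+2(1+\epsilon)\sqrt A\sum_{i\ge1}i^{-3/2}+(1+\epsilon)^2(\ln M^*+2).$$
This is at most $\beta$, because $A+\ln M^*\le\ln D+2$. If $h\ge1$, then $A=0$ and $M<2hD$, so the sum is at most
$$(1+\epsilon)^2\ln\frac{h+M+1}{h}\le(1+\epsilon)^2\ln(2D+2)\le\beta.\qquad\square$$

The next lemma refines the observation of section 2. For a prefix $I$, let $E(I)\doteq\sum_{S\in I\setminus\mathcal F}\min\{1,x_S\}$. Put $\lambda\doteq2\ln D+7$.

LEMMA 4.1.2. *Suppose that the slate of $e$ does not satisfy $e$. Then some list of $e$ has a prefix $I$ with the following properties, where $f$ is the number of light members of $\mathcal F$ in $I$:*

1. *$f\ge h+1$;*
2. *every light set in $I$ receives a vote of at least $1/f$;*
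3. *$E(I)\le\lambda f$.*

*Proof.* The slate does not dominate $\mathcal F$, so $|\mathcal F\cap I|>|\mathcal P\cap I|$ for some prefix $I$. Let $I$ contain $t$ light sets, and $r$ heavy sets outside $\mathcal F$. Then $f\ge r+\min\{t,q_t\}+1$. Since $f\le t$, the minimum is $q_t$, and so
$$f\ge r+q_t+1.$$
This gives the first two properties. Further, $M_t<\mu_{g(M_t)+1}\le2A+3(q_t+1)$. Hence $E(I)\le r+M_t\le2A+3f\le\lambda f$. □

The last lemma of this subsection says that rounding nearly delivers the slate. For $1\le i\le g(M)$, let $t_i$ be the least $t$ with $M_t\ge\mu_i$. Given a collection $\mathcal R$, let $Z_i=1$ if $\mathcal R$ contains fewer than $i$ of the first $t_i$ light sets, and let $Z_i=0$ otherwise. The *repair size* of the list is $s\doteq h+\sum_iZ_i$.

LEMMA 4.1.3. *If $\mathcal R$ contains the heavy sets of a list, then adding to it the $s$ best missing sets of the list (or all of them, if there are fewer) makes it dominate $\mathcal P$ on that list. If $\mathcal R$ contains each set independently with probability at least $\min\{1,x_S\}$, then*
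$$\mathbb E[s]\le\frac{2M}{\epsilon^2D}.$$

*Proof.* Let a prefix $I$ have $t$ light sets, $j$ of them in $\mathcal R$. Every $i$ with $j<i\le g(M_t)$ has $Z_i=1$. Therefore
$$|\mathcal P\cap I|-|\mathcal R\cap I|\le h+g(M_t)-j\le s.$$
The repair either adds $s$ sets to $I$ or fills it completely. This proves the first claim.

For the second, the count that defines $Z_i$ is a sum of independent bits with mean at least $\mu_i$. Put $z=\sqrt{i/\mu_i}<1$. Markov's inequality and $\ln(1/z)\le1/z-1$ give
$$\mathrm{prob}(Z_i=1)\le z^{-i}\exp\big(-\mu_i(1-z)\big)\le\exp\big(-(\sqrt{\mu_i}-\sqrt i)^2\big)\le\exp(-A-\epsilon^2i).$$
Thus $\mathbb E[s]\le h+\epsilon^{-2}\exp(-A)$. If $M\ge1$, both $h$ and $\exp(-A)$ are at most $M/D$. If $M<1$, then $s=0$. □

### 4.2. Analysis of PARALLEL RANKCOV.

The algorithm is given in Figure 1. It performs $T\doteq\lceil\epsilon^{-2}\ln(2m/\epsilon)\rceil$ iterations. The step size is governed by a parameter $W$, which is fixed in section 4.2.2.

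```
PARALLEL RANKCOV

Preprocess. Set x_S = ε/m for every S.
Iteration (perform T times):
    Make every element active.
    Phase (repeat):
        (a) Each active element computes its slate and votes from x.
        (b) Each active element satisfied by its slate records the
            slate and retires. If none is left active, stop repeating.
        (c) For each S, let V_S be the average of v(e,S) over active e.
        (d) Multiply x_S by 1 + δ_S, where δ_S = min{ε, B·V_S/(W·c_S)}.
    Record x.
    Shrink: replace each x_S by (1 − ε)·x_S + ε²/m.
Round the cheapest recorded x, and repair it using the slates
recorded in the same iteration.
```

FIG. 1. *The parallel ranked cover algorithm.*

Heavy sets receive no votes, so $\epsilon/m\le x_S\le1+\epsilon$ throughout. Within an iteration, $\mathbf x$ only increases. We count only the phases that reach step (c). In section 4.2.2 we show that their total number $\Pi$ satisfies
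$$\Pi\le(1+10\epsilon)\,\epsilon TW\,\frac{c(\mathcal F)}B.\tag{1}$$
The right side is at most $TW$. A run that exceeds $TW$ phases has the wrong value of $B$ and is abandoned. Among the other runs we return the solution of least original cost.

#### 4.2.1. Approximation guarantee.

LEMMA 4.2.1. *The cheapest recorded vector satisfies $\mathbf c\cdot\mathbf x\le(1+10\epsilon)\,w\beta\,c(\mathcal F)+\epsilon B$.*

*Proof.* By Lemma 4.1.1, a phase increases $\mathbf c\cdot\mathbf x$ by at most
$$\frac BW\sum_SV_Sx_S\le\frac{w\beta B}W.$$
By (1), the total increase is at most $(1+10\epsilon)\epsilon Tw\beta\,c(\mathcal F)$.

The initial vector costs at most $\epsilon B$. Shrinking a recorded vector $\mathbf x$ therefore lowers its cost by at least $\epsilon(\mathbf c\cdot\mathbf x-\epsilon B)$. The cost never falls below its initial value, so the $T$ decreases sum to at most the total increase. Dividing by $\epsilon T$ proves the lemma. □

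Let $\mathbf x$ be this vector. Put its heavy sets into $\mathcal R$, and put in each other set independently with probability $x_S$. When an element retired in this iteration, the current vector was at most $\mathbf x$. Lemma 4.1.3 thus applies to each list, with $M$, $h$, and $\mathcal P$ as they stood at retirement. After all the repairs, the collection dominates every element's recorded slate, and so it is a solution.

The cost of this solution is at most
$$Y\doteq c(\mathcal R)+c_{\max}\sum_{\text{lists}}s.$$
A set lies on at most $k$ lists, so the numbers $M$ sum to at most $k\,\mathbf c\cdot\mathbf x/c_{\min}$. The choice of $D$ now gives $\mathbb E[Y]\le(1+\epsilon)\,\mathbf c\cdot\mathbf x$.

The randomness can be removed by the technique of fooling automata, applied to counters.

*Fact* ([Si02]; see also [GH25, Theorem 1.1]). Suppose we are given $m$ independent biased bits, a number $\eta>0$, and $r$ events of the form "fewer than $i$ of the bits in $J$ equal 1." One can construct an explicit distribution that preserves the probability of each event to within $\eta$. The construction is deterministic, its time is polylogarithmic in $mr/\eta$, and its processor count and support size are polynomial in $mr/\eta$. □

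Up to an additive constant, $Y$ is a linear combination of at most $m(n+1)$ indicators of such events, with coefficients at most $B$ in absolute value. Take $\eta=\epsilon/(m(n+1))$ and try every point of the support. This yields a solution of cost at most
$$(1+\epsilon)\,\mathbf c\cdot\mathbf x+\epsilon B\le(1+O(\epsilon))\,w\beta\cdot\mathrm{OPT}.\tag{2}$$

#### 4.2.2. Running time.

Call a set *capped* in a phase if $\delta_S=\epsilon$. Votes for capped sets may be wasted. We say that a voting element $e$ *stalls* if its votes for the uncapped members of $\mathcal F$ sum to less than $1-\epsilon$. Define
$$L\doteq\lceil\log_{1+\epsilon}(m/\epsilon)\rceil,\qquad\theta\doteq\frac{\epsilon^2}{4(\lambda+1)},\qquad Q\doteq w(\log_2m+2)\Big(1+\frac L\theta\ln(mL)\Big).$$

LEMMA 4.2.2. *An element stalls at most $Q$ times in one iteration.*

*Proof.* For a list of $e$ and a power of two $d$ with $1\le d<2m$, let $J_d$ be the longest prefix with $E(J_d)\le\lambda d$. Let $K_d$ consist of the light members of $\mathcal F$ in $J_d$. As $\mathbf x$ increases, $K_d$ can only lose members.

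We claim that whenever $e$ stalls, there are a list and a $d$ for which $K_d$ is nonempty and at least a $\theta$ fraction of it is capped. Take the list, $I$, and $f$ from Lemma 4.1.2, and choose $d$ with $f\le d<2f$. Then $I\subseteq J_d$, so $\kappa\doteq|K_d|\ge f\ge1$. Suppose that fewer than $\theta\kappa$ members of $K_d$ are capped. There are two cases.

If $\kappa\le2(\lambda+1)d/\epsilon$, then $\theta\kappa\le\epsilon d/2<\epsilon f$. More than $(1-\epsilon)f$ light members of $\mathcal F$ in $I$ are then uncapped, and each has a vote of at least $1/f$. So $e$ does not stall.

If $\kappa>2(\lambda+1)d/\epsilon$, we use all of $K_d$. The light sets in $J_d$ have total value at most $\lambda d+\kappa$, and $1+h\le f\le d$. Since $g(y)\le y$, each member of $K_d$ has a vote of at least
$$\frac1{d+\lambda d+\kappa}\ge\frac1{(1+\epsilon/2)\kappa}.$$
The uncapped members together receive at least $(1-\theta)/(1+\epsilon/2)\ge1-\epsilon$. Again $e$ does not stall, and the claim follows.

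Now fix a list and a value of $d$, and consider
$$\Psi\doteq\sum_{S\in K_d}\lceil\log_{1+\epsilon}(1/x_S)\rceil.$$
Each term lies between 1 and $L$, and $\Psi$ never increases during the iteration. A capped member of $K_d$ lowers $\Psi$ by at least 1. A phase that caps a $\theta$ fraction of a nonempty $K_d$ therefore starts with $\Psi\ge1$ and multiplies $\Psi$ by at most $1-\theta/L$. There are at most $1+(L/\theta)\ln(mL)$ such phases. Summing over the lists and the values of $d$ gives the lemma. □

We now set $W\doteq\lceil2Q(\log_2n+2)/\epsilon^3\rceil$. Call a phase *good* if at most an $\epsilon$ fraction of its voters stall, and *bad* otherwise.

LEMMA 4.2.3. *The number of phases satisfies* (1).

*Proof.* Within an iteration, elements only leave the set of voters. Consider the phases in which the number of voters lies in $(2^{i-1},2^i]$. They contain at most $2^iQ$ stalls in all, and each bad one contains more than $\epsilon2^{i-1}$. So at most $2Q/\epsilon$ of them are bad. An iteration therefore has at most $\epsilon^2W$ bad phases.

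For the good phases we use the potential $\Phi\doteq\sum_{S\in\mathcal F}c_S\ln x_S$, which no phase decreases. In a good phase, the values $V_S$ of the uncapped members of $\mathcal F$ sum to at least $(1-\epsilon)^2$. Each such member raises $\Phi$ by
$$c_S\ln(1+\delta_S)\ge(1-\epsilon)c_S\delta_S=(1-\epsilon)BV_S/W.$$
A good phase thus raises $\Phi$ by at least $(1-\epsilon)^3B/W$.

The potential stays in an interval of length $c(\mathcal F)\ln(2m/\epsilon)\le\epsilon^2T\,c(\mathcal F)$. Each shrinking step lowers it by at most $c(\mathcal F)\ln\frac1{1-\epsilon}\le\epsilon(1+2\epsilon)c(\mathcal F)$. The total rise is consequently at most $(1+3\epsilon)\epsilon T\,c(\mathcal F)$.

Adding the good and bad phases, and using $B\le2c(\mathcal F)$, we obtain
$$\Pi\le\left(\frac{1+3\epsilon}{(1-\epsilon)^3}+2\epsilon\right)\epsilon TW\,\frac{c(\mathcal F)}B.$$
For $\epsilon\le1/10$ the bracket is at most $1+10\epsilon$. The count applies to every initial part of the run, so it also proves termination. □

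There are at most $TW=O(w\epsilon^{-8}\log^6(N/\epsilon))$ phases. Each consists of prefix sums, rational arithmetic, and one query per active element. Comparisons with $\mu_i$ can be made exactly by squaring. Votes are reciprocals of integers of size $O(m)$, so a phase adds only polynomially many bits to each $x_S$.

Finally, $\ln D\le\ln(k\min\{\Gamma,m\})+O(\log(1/\epsilon))$ and $\beta\le(1+O(\epsilon))\ln D+O(1/\epsilon)$. Substituting these bounds in (2) and rescaling $\epsilon$ gives our main result.

THEOREM 4.1. *For $0<\epsilon\le1$, PARALLEL RANKCOV deterministically approximates ranked cover of width $w$ within*
$$(1+\epsilon)\,w\ln\big(k\min\{\Gamma,m\}\big)+O(w/\epsilon).$$
*Counting a query as one step, it uses $(N/\epsilon)^{O(1)}$ processors and $w(\epsilon^{-1}\log N)^{O(1)}$ time.*

*Comment.* The algorithm is in NC when the queries can be answered in NC and both $w$ and $1/\epsilon$ are polylogarithmic. For multiset multicover, neither the guarantee nor the bound on the number of phases depends on the sizes of the multiplicities. For that special case the sequential guarantee of [CQ19] is better, and the algorithm of [RV98] is faster when the multiplicities are small. □

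## 5. The threshold for unit costs.

We now show that each list can force a factor of $\ln n$. As in [LY94, Fe98], we reduce from label cover. An instance consists of a biregular bipartite multigraph $(\mathcal A,\mathcal B,\mathcal E)$, a label set $\Sigma_a$ for each $a\in\mathcal A$, and a common label set $\Sigma$ for $\mathcal B$. Each edge $f=(a,b)$ carries a partial map $\pi_f$ from $\Sigma_a$ to $\Sigma$. A labeling satisfies $f$ if $\pi_f$ maps the label of $a$ to the label of $b$.

*Fact* (Khot and Saket [KS14, Theorem 7.2]; see [Va14, Theorem 2.2]). For some constant $\gamma>0$, there is a quasi-polynomial time reduction from 3SAT to label cover with the following properties. Here $\nu$ bounds the numbers of vertices, edges, and labels, and $\delta\le2^{-(\log\nu)^\gamma}$.

1. If the formula is satisfiable, some labeling satisfies all edges.
2. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.
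3. Two distinct labels of a vertex $a\in\mathcal A$ have the same image on at most a $\delta$ fraction of the edges at $a$. □

The labels in [KS14] are matrices of polylogarithmic dimension, and the maps are linear. To obtain the form above, keep only the matrices $y\otimes y$ permitted in their completeness statement. The difference of two such labels is symmetric and has rank at most two, so their smoothness statement gives property 3.

### 5.1. The construction.

Fix $w$ and an integer $d\ge10$, and put $\epsilon=1/d$ and $\rho=\epsilon/(1+\epsilon)$. Asymptotic statements refer to $\nu\to\infty$. Choose a prime $p\in[\nu^3,2\nu^3]$, and identify each of $\mathcal E$ and $\Sigma$ with a subset of $\mathbb F_p$. Let $\Delta$ be the degree of the vertices in $\mathcal B$.

In this section let $L=\lfloor(d-3)\epsilon^{-1}\ln p\rfloor$. Define $y_1=1$ and $y_{t+1}=\lceil(1+\epsilon)y_t\rceil$. Then
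$$y_1+\dots+y_t\le y_t/\rho.\tag{3}$$
Also $y_L\le(1+1/\epsilon)(1+\epsilon)^L\le p^{d-2}$. We may therefore fix subsets $Y_t\subseteq\mathbb F_p^{d-2}$ of size $y_t$ for $t\le L$.

A *cell* is a pair $(i,t)$ with $1\le i\le w$ and $1\le t\le L$. Let $\mathcal H$ be the family of $p^2$ maps
$$\tau\mapsto\big((\alpha\tau+\alpha')\bmod p\big)\bmod wL,\qquad\alpha,\alpha'\in\mathbb F_p,$$
viewed as maps from $\Sigma$ to cells. A random member places the labels pairwise independently. It puts a given label in a given cell with probability at most $1/(wL)+1/p$.

There is a unit cost set $(a,\sigma,z)$ for every $a\in\mathcal A$, $\sigma\in\Sigma_a$, and $z\in\mathbb F_p^d$. There is an element $(b,H,z_0,s)$ for every $b\in\mathcal B$, $H\in\mathcal H$, $z_0\in\mathbb F_p^d$, and $s\in\mathbb F_p$. Thus $n\le p^{d+4}$.

For such an element and an edge $f$ at $b$, let
$$Z(f,t)\doteq\{z_0+(0,f,y)+r(1,s,\dots,s^{d-1}) : y\in Y_t,\ r\in\mathbb F_p\}.$$
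A point of this set determines $r$, then $f$, and then $y$. So $Z(f,t)$ consists of $y_t$ disjoint lines, and sets belonging to different edges are disjoint.

*Block* $(i,t)$ of the element consists of the sets $(a,\sigma,z)$ such that, for some edge $f=(a,b)$,
$$H(\pi_f(\sigma))=(i,t)\quad\text{and}\quad z\in Z(f,t).$$
The blocks are disjoint, because $z$ determines $f$, and $f$ and $\sigma$ determine the cell. The $i$th list consists of blocks $(i,1),\dots,(i,L)$, in that order.

The element is satisfied if, for some cell $(i,t)$, at least $\Delta py_t$ chosen sets lie in the first $t$ blocks of list $i$. This requirement has width at most $w$ and can be evaluated in NC.

### 5.2. Analysis.

If a labeling satisfies all edges, choose $(a,\sigma,z)$ for every $a$ and $z$, where $\sigma$ is the label of $a$. Let $\tau$ be the label of $b$. Block $H(\tau)=(i,t)$ of an element $(b,H,z_0,s)$ then contains $\Delta py_t$ chosen sets. Hence there is a solution of size $|\mathcal A|p^d$.

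LEMMA 5.2.1. *Let $\ell\doteq\rho wL$. If the formula is unsatisfiable and $\nu$ is large, every solution has more than $(1-\epsilon)^2\ell\,|\mathcal A|p^d$ sets.*

*Proof.* Let $\mathcal C$ have at most that many sets. We find an unsatisfied element by choosing first $b$, then $H$, and then $(z_0,s)$.

Let $x(a,\sigma)$ be the fraction of points $z$ with $(a,\sigma,z)\in\mathcal C$, and let $\ell_a=\sum_\sigma x(a,\sigma)$. The mean of $\ell_a$ is at most $(1-\epsilon)^2\ell$. For $f=(a,b)$, put
$$x_f(\tau)=\sum_{\sigma:\,\pi_f(\sigma)=\tau}x(a,\sigma).$$
Let $x_b(\tau)$ be the mean of $x_f(\tau)$ over the edges at $b$, and let $\tau_b$ maximize $x_b$.

*Choice of $b$.* We bound $\mathbb E_b[x_b(\tau_b)]=\mathbb E_f[x_f(\tau_b)]$. Label each $b$ by $\tau_b$. Label each $a$ with $\ell_a\le\delta^{-2/3}$ at random, using $\sigma$ with probability at least $\delta^{2/3}x(a,\sigma)$. By property 2, the edges at these vertices contribute at most $\delta^{1/3}$ to the expectation.

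For a vertex with $\ell_a>\delta^{-2/3}$, property 3 and $x(a,\sigma)\le1$ give
$$\mathbb E_{f\text{ at }a}\Big[\sum_\tau x_f(\tau)^2\Big]\le\ell_a+\delta\ell_a^2\le2\delta^{2/3}\ell_a^2.$$
The mean of $\max_\tau x_f(\tau)$ over its edges is therefore at most $\sqrt2\,\delta^{1/3}\ell_a$. Altogether, $\mathbb E_b[x_b(\tau_b)]\le3\ell\delta^{1/3}$.

The mean of $\sum_\tau x_b(\tau)$ is at most $(1-\epsilon)^2\ell$. By Markov's inequality, the two conditions
$$\sum_\tau x_b(\tau)\le(1-\epsilon)\ell,\qquad\max_\tau x_b(\tau)\le\xi\doteq4\ell\delta^{1/3}/\epsilon$$
fail for at most $1-\epsilon$ and $3\epsilon/4$ of the vertices, respectively. Fix a vertex $b$ satisfying both.

*Choice of $H$.* The *load* of a cell is the sum of $x_b(\tau)$ over the labels that $H$ sends to it. For random $H$, it has mean at most $(1-\epsilon)\rho+o(1)$. By pairwise independence, its variance is at most $\xi$. There are $wL=O(\log\nu)$ cells, and $wL\xi=o(1)$. Chebyshev's inequality thus provides an $H$ for which every load is at most $(1-\epsilon/2)\rho$.

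*Choice of $(z_0,s)$.* Take any $\varphi:\mathbb F_p^d\to[0,\nu]$, and average it over the line through a random point in direction $(1,s,\dots,s^{d-1})$, with $s$ random. The result has the same mean as $\varphi$. By Parseval's identity, its variance is
$$\sum_{\chi\ne0}|\hat\varphi(\chi)|^2\,\mathrm{prob}_s\big(\chi\cdot(1,s,\dots,s^{d-1})=0\big)\le\frac{d\nu^2}p\le\frac d\nu,$$
since a nonzero polynomial of degree less than $d$ has fewer than $d$ roots.

Fix a cell $(i,t)$. For each edge $f=(a,b)$, apply this bound to
$$\varphi_f(z)=|\{\sigma:H(\pi_f(\sigma))=(i,t),\ (a,\sigma,z)\in\mathcal C\}|.$$
The number of chosen sets in block $(i,t)$, divided by $\Delta py_t$, is an average of line averages of these functions. Its mean is the load of the cell, and by convexity its variance is at most $d/\nu$. A second use of Chebyshev's inequality gives a pair $(z_0,s)$ for which every block $(i,t)$ contains fewer than $\rho\Delta py_t$ chosen sets.

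By (3), the first $t$ blocks of each list then contain fewer than $\Delta py_t$ chosen sets, for every $t$. The element $(b,H,z_0,s)$ is not satisfied. □

The instance has size polynomial in $\nu$. The gap between the two cases is
$$(1-\epsilon)^2\rho wL\ge(1-O(\epsilon))\,w(d-3)\ln p\ge(1-O(\epsilon))\,w\ln n.$$
Since $d$ may be any large constant, we have the following theorem.

THEOREM 5.1. *Fix $w\ge1$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial time algorithm approximates unit cost ranked cover of width $w$ within $(1-\epsilon)w\ln n$ for all large $n$. This holds even when the requirements are given explicitly and can be evaluated in NC.*

## 6. Arbitrary costs.

For fixed width, Theorem 4.1 gives an $O(\log n)$ guarantee whenever $\Gamma$ or $m$ is polynomial in $n$. Linear requirements need no such condition [KY05]. Ranked requirements do need one, because widely spread costs allow a single list to imitate many unrelated variables.

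THEOREM 6.1. *Fix $j\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial time algorithm approximates ranked cover of width one, with arbitrary costs, within $(\ln n)^j$ for all large $n$.*

*Proof.* We use the following consequence of [ALM+98, Ra98]. For some constant $\gamma>0$ and every $r$, a formula of size $\nu$ reduces in time $\nu^{O(r)}$ to a biregular label cover instance with one label set for each side, of size $2^{O(r)}$. All edges can be satisfied if the formula is satisfiable, and at most a $2^{-\gamma r}$ fraction otherwise.

Number the labels of the two sides together as $1,\dots,L$. For each vertex and each label $t$ of its side, create a block of $4^t$ sets of equal cost. The whole block costs $1/|\mathcal A|$ or $1/|\mathcal B|$, according to the side.

Each edge $f=(a,b)$ is an element. Its one list consists of the blocks of $a$ and $b$ in increasing order of $t$. Say that $t$ is *attained* if at least $4^t$ chosen sets lie in the first $t$ blocks. The element is satisfied if, for some $\sigma$, both $\sigma$ and $\pi_f(\sigma)$ are attained. This condition is preserved under domination. A labeling that satisfies all edges gives a solution of cost 2.

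Conversely, consider a solution of cost $G$. Give each vertex the labels whose blocks are at least two-thirds chosen. The blocks before $t$ contain fewer than $4^t/3$ sets, so every attained label is given to its vertex. Each edge therefore has a consistent pair of labels.

On each side, a vertex receives at most $3G/2$ labels on average. At least half the edges thus have at most $6G$ labels at each end. Choosing one label at random for each vertex satisfies at least a $1/(72G^2)$ fraction of the edges in expectation. For an unsatisfiable formula it follows that $G\ge2^{\gamma r/2}/9$.

Take $r=\lceil2(j+1)\gamma^{-1}\log_2\log_2\nu\rceil$. The gap is then at least $(\log_2\nu)^{j+1}/18$, while $\ln n=O(\log\nu\log\log\nu)$. The instance has size $\nu^{O(r)}2^{O(L)}$, which is quasi-polynomial in $\nu$. □

Suppose that costs are arbitrary and $m\le n$. Theorem 4.1 then gives a guarantee of about $2w\ln n$, twice the unit cost threshold. We do not know whether costs can force any part of this factor of two.
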